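# Language Generation from Shuffled, Contaminated Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Mehrotra, Velegkas, Yu, and Zhou [MVYZ25] showed that every countable collection of languages can be generated in the limit when a vanishing fraction of the examples is noise. They also showed that a curriculum, modeled as an $M$-bounded enumeration, lets the generator cover a constant fraction of the target. Their main algorithms use the order in which the examples arrived, which shuffling a corpus destroys. We ask:

*What does a generator lose if it sees the contaminated examples but not their order?*

For generation from clean data, it is known to lose nothing [LHJG26]. Under infinite noise we prove the following.

- **Generation.** We characterize the collections, countable or not, that an order-free generator can handle under vanishing noise. Success in the limit forces a finite-sample guarantee at a constant, target-dependent noise rate. Some collections are generable only with order.
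- **Set-based density.** Without order, the optimal density under a curriculum falls from $1/M$ to $0$. This happens under every unbounded noise budget, but not under finite noise. Logarithmically many training stages are necessary and sufficient to restore the lower density.
- **Element-based density.** For $M>1$, the optimal lower density is exactly $\max\{1/M^2,\,1/(2M)\}$ with order and $1/(2M)$ without it. Thus order helps precisely when $M<2$.

The value $\max\{1/M^2,1/(2M)\}$ also settles an open problem of [MVYZ25].

## 1 Introduction

In language generation in the limit [KM24], an adversary lists strings of an unknown language $K$ from a known collection $\mathcal L$. The generator must eventually output only unseen strings of $K$. Kleinberg and Wei [KW25a] added the requirement that the output be dense in $K$.

**Contamination and Curricula.** [MVYZ25] allow the adversary to insert infinitely many invalid strings. If their fraction vanishes, all countable collections remain generable, but dense generation fails. Density returns when the adversary is *$M$-bounded*, meaning that its $n$-th example, if valid, is among the $Mn$ easiest strings of $K$. They interpret this as support for curriculum learning.

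**Content and Order.** A curriculum constrains which strings the corpus contains at each moment. It also presents those strings in a meaningful order. The two effects are separate, and experiments have attributed much of the benefit of curricula to the growth of the training set rather than to its order [WDN21]. A learner that retrains on a shuffled corpus sees only the content. We call a generator *order-free* if its output depends only on the set of examples seen so far.

> **Question 1.** Which collections can an order-free generator handle under vanishing noise?

> **Question 2.** How much of the benefit of a curriculum survives shuffling?

**Roadmap.** Section 4 answers Question 1. Sections 5 and 6 answer Question 2 for set-based and element-based density, respectively.

### 1.1 Informal Results

**Informal Theorem 1 (Generation; Theorems 4.1 and 4.2).**

1. A collection has an order-free generator under vanishing noise if and only if its languages admit weights $d(L)$ with the following property. For every finite set $S$, the languages satisfying $|S|\ge d(L)(1+|S\setminus L|)$ have infinite intersection.
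2. Some collection is generable at noise rate $1/13$, yet has no order-free generator under any unbounded noise budget.

The condition in the first part does not mention enumerations. It yields a generator that is correct on *every* sufficiently large and sufficiently clean corpus.

**Informal Theorem 2 (Density; Theorem 6.1).** Against $M$-bounded adversaries with vanishing noise, where $M>1$, the optimal densities over countable collections are as follows.

| Density | With order | Order-free |
|---|---|---|
| Set-based, lower or upper | $1/M$ [MVYZ25] | $0$ |
| Element-based, lower | $\max\{1/M^2,\ 1/(2M)\}$ | $1/(2M)$ |
| Element-based, upper | $1/M$ | $1/M$ |

With order, the element-based optima were previously known only to lie between $1/(2M)$ and $1/M$.

**Informal Theorem 3 (When Order Is Needed; Theorems 5.2 and 5.3).** Under finite noise, an order-free generator attains set-based lower density $1/M$. Under vanishing noise, suppose the data are shuffled only within stages ending at fixed times $t_1<t_2<\cdots$. Then the optimal set-based lower density is $1/M$ if $t_{k+1}/t_k$ is bounded, and $0$ otherwise.

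### 1.2 Technical Overview

**Lower Bounds.** An unbounded noise budget lets the adversary eventually insert every short string. Evidence that once distinguished two languages then disappears from the set of examples and survives only in their order. We use this to pass several streams, valid for different targets, through the same finite sets. An order-free generator must be correct for all these targets at once.

**Upper Bounds.** The factor $1/2$ in element-based density comes from an adversary that reveals strings just before the generator can output them. If the generator works through one fixed set in increasing order, an $M$-bounded adversary can do this only about $(M-1)n$ times in $n$ rounds. We glue the changing outputs of a set-based generator into one such set without losing density. An order-free generator cannot commit in this way, and the adversary can make it restart the race on each short interval.

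### 1.3 Open Problems

We do not characterize the uncountable collections that are generable under vanishing noise *with* order. Our element-based bounds concern deterministic generators. Since randomization helps on clean data [CLSWZ26], it would be interesting to find the randomized constants.

## 2 Related Work

**Order in Identification and Generation.** Learners that see only the set of examples are called set-driven in inductive inference [WC80]. The closest work to ours is by Li, Han, Jiang, and Gao [LHJG26]. For clean, complete enumerations, they convert every generator into a set-driven one and deduce a characterization by finite witnesses. Theorem 4.2 shows that no such conversion exists under infinite noise.

Panigrahi, Wei, and Zhang [PWZ26] study clean examples presented in a helpful or fixed order. Kleinberg, Mehrotra, Saberi, and Velegkas [KMSV26] bound the generator's memory. Our generators keep every example and lose only the arrival times.

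**Noise.** Finite noise was introduced in [RR25] and studied further in [BPZ26, LZ26]. [MVYZ25, Section 5.1] ask whether their history-dependent priorities are needed, and their Appendix B avoids them for non-dense generation. Theorem 5.1 shows that their set-based guarantee for bounded adversaries does require some use of history.

**Density.** For clean enumerations in arbitrary order, the optimal deterministic element-based lower density is $1/2$ [KW25b, CLSWZ26]. The race between adversary and generator, and the idea of charging a lost string to an earlier output, come from this line of work.

## 3 Preliminaries and Model

The universe is $\mathbb N=\{1,2,\dots\}$, and a language is an infinite subset of it. Intervals are sets of integers. We write $L[t]$ for the $\lfloor t\rfloor$ smallest strings of $L$, and $[t]=\mathbb N[t]$. An empty intersection of languages is $\mathbb N$. The densities $\mu_{\rm low}(A,K)$ and $\mu_{\rm up}(A,K)$ are the $\liminf$ and $\limsup$ of $|A\cap K[m]|/m$.

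**Streams.** A stream is a sequence $x_1,x_2,\dots$ of distinct strings, and $S_n=\{x_1,\dots,x_n\}$. A *noise budget* is a nondecreasing, unbounded $f:\mathbb N\to\mathbb N$ with $f(n)=o(n)$. Relative to a target $K$, a stream

- has *finite noise*, *$f$-noise*, or *vanishing noise* if $|S_n\setminus K|$ is bounded, at most $f(n)$, or $o(n)$, respectively;
- has *no omissions* if it contains all of $K$;
- is *$M$-bounded* if $S_n\cap K\subseteq K[Mn]$ for all large $n$, which is equivalent to the definition in [MVYZ25];
- is an *$M$-curriculum* if it is $M$-bounded and has vanishing noise.

All our algorithms allow arbitrary omissions. All our impossibility results use streams with no omissions.

**Set-Based Generators.** After seeing $x_1,\dots,x_n$, a set-based generator outputs a nonempty set $A_n\subseteq\mathbb N\setminus S_n$. It *generates in the limit* if $A_n\subseteq K$ for all large $n$. Its lower and upper densities are the $\liminf$ and $\limsup$ of $\mu_{\rm low}(A_n,K)$. It is *order-free* if $A_n=G(S_n)$ for a function $G$ on finite sets. Singleton outputs are allowed. We impose no computability requirements.

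**Element-Based Generators.** An element-based generator outputs a string $w_n\notin S_n\cup W_{n-1}$, where $W_n=\{w_1,\dots,w_n\}$. It generates in the limit if $w_n\in K$ for all large $n$. Its densities are $\mu_{\rm low}(W,K)$ and $\mu_{\rm up}(W,K)$, where $W=\bigcup_nW_n$. A string is *unused* if it has been neither revealed nor output.

Such a generator must remember its past outputs, and these can encode the order of the data. We therefore place the restriction on the model from which it draws. We call it *order-free* if always $w_n\in G(S_n)$, where $G$ is an order-free set-based generator that itself generates in the limit on all streams under consideration. The rule that selects $w_n$ from $G(S_n)$ is unrestricted.

The *optimal density* for a class of generators is the supremum of those $\rho$ such that every countable collection has a generator in the class that generates in the limit, with density at least $\rho$, on all $M$-curricula.

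We use one earlier result.

**Fact 3.1 ([MVYZ25, Sections 7.2 and 7.3]).** Let $M\ge1$.

1. For every countable $\mathcal L$ and $\varepsilon\in(0,1)$, there is a set-based generator such that, on every $M$-curriculum for any $K\in\mathcal L$, we have $A_n\subseteq K$ and $\mu_{\rm low}(A_n,K)\ge(1-\varepsilon)/M$ for all large $n$.
2. Each of the four optimal densities is at most $1/M$.

Their proof of part 2 is written for integer $M$, and extends to real $M>1$ as follows. List $L=\{\lfloor Mn\rfloor:n\in\mathbb N\}$ in increasing order, inserting the $k$-th string of $\mathbb N\setminus L$ in round $2^k$. This is an $M$-curriculum for both $L$ and $\mathbb N$. So the outputs eventually lie in $L$, which has density $1/M$ in $\mathbb N$.

## 4 Generation in the Limit without Order

Collections in this section may be uncountable. Both proofs use the following construction. Let $T_1\subseteq T_2\subseteq\cdots$ be finite sets with union $\mathbb N$. To *thread* them for $K$, list $T_1$, then $T_2\setminus T_1$, and so on, placing the strings of $K$ first within each part. The resulting stream has no omissions, and every $T_j$ occurs as some $S_n$.

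### 4.1 Characterization of Order-Free Generation with Vanishing Noise

**Theorem 4.1.** For every collection $\mathcal L$, the following are equivalent.

(a) Some order-free generator generates $\mathcal L$ in the limit under vanishing noise with no omissions.

(b) There are an order-free generator $G'$ and weights $d:\mathcal L\to\mathbb N$ such that $G'(S)\subseteq L$ whenever $L\in\mathcal L$ and the finite set $S$ satisfy
$$|S|\ \ge\ d(L)\,\bigl(1+|S\setminus L|\bigr).\tag{1}$$

(c) There are weights $d:\mathcal L\to\mathbb N$ such that, for every finite $S$, the languages satisfying (1) have infinite intersection.

*Proof.* **(a) implies (b).** Let $G$ be as in (a), and pad its input:
$$G'(S)=G\bigl(S\cup[\sqrt{|S|}]\bigr).$$
Suppose that no weight works for some $K\in\mathcal L$. Then for each $d$ there is a set $S$ with $|S|\ge d(1+|S\setminus K|)$ and $G'(S)\not\subseteq K$. Its padded version $T^{(d)}$ satisfies
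$$[\sqrt d]\subseteq T^{(d)},\qquad \frac{|T^{(d)}\setminus K|}{|T^{(d)}|}\le\frac1d+\frac1{\sqrt d},\qquad G(T^{(d)})\not\subseteq K.$$
By the first property, some subsequence $T_1\subseteq T_2\subseteq\cdots$ is a chain with union $\mathbb N$. Thread it for $K$.

While $T_{j+1}\setminus T_j$ is being listed, the noise rate first falls and then rises. It is therefore at most the larger of its values at $T_j$ and $T_{j+1}$. So the stream has vanishing noise, and $G$ errs on it infinitely often. This contradicts (a).

**(b) implies (c).** We use a closure argument as in [LHJG26, LZ26]. Suppose the languages satisfying (1) for $S$ have finite intersection $C$. Each of them also satisfies (1) for $S\cup C$, so $G'(S\cup C)\subseteq C$. But $G'(S\cup C)$ is nonempty and disjoint from $C$.

**(c) implies (a).** On input $S$, output the intersection in (c) with $S$ removed. Under vanishing noise, with or without omissions, the target satisfies (1) for $S_n$ for all large $n$. ∎

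In particular, order-free generation under vanishing noise implies non-uniform generation in the sense of [LRT25]: on clean data, $d(K)$ examples suffice for every enumeration of $K$.

### 4.2 Separation of Generation with and without Order

**Theorem 4.2.** There is a collection $\mathcal L$ with the following properties.

1. Some generator generates $\mathcal L$ in the limit whenever $|S_n\setminus K|\le n/13$ for all large $n$.
2. Some order-free generator generates $\mathcal L$ in the limit under finite noise.
3. For every noise budget $f$, no order-free generator generates $\mathcal L$ in the limit under $f$-noise.

The construction uses two families with disjoint infinite cores, as in [LHJG26], together with Sierpiński's device of comparing two orderings of one set.

*Proof.* Partition $\mathbb N$ into infinite sets $E_+,E_-$ and blocks $B_1,B_2,\dots$ with $|B_v|=v$. Let $q_1,q_2,\dots$ list the rationals without repetition. An infinite set $V\subseteq\mathbb N$ has *sign* $+$ if $v\mapsto q_v$ is increasing on $V$, and sign $-$ if it is decreasing. For each $V$ with a sign $s$, the collection contains
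$$L_V=E_s\cup\bigcup_{v\in V}B_v .$$
A *cell* is a block or a single string of $E_+\cup E_-$. Index sets of opposite signs share at most one index. So the intersection of two languages of opposite signs is empty or a single block.

**Part 1.** Call round $n$ *mixed* if no cell contains more than $2n/3$ strings of $S_n$. Two different cells cannot exceed this share in consecutive rounds, since $2n/3+2(n+1)/3\ge n+1$. No single cell exceeds it forever, since cells are finite. Hence infinitely many rounds are mixed.

Consider an ordered pair of strings of $S_n$ lying in different cells. It *votes* for $s$ if some language of sign $s$ contains both strings. No pair votes for both signs.

In a mixed round there are at least $n^2/3$ such pairs. For large $n$, at most $2n^2/13$ of them contain a noisy string, and all others vote for the sign of $K$. As $1/3>4/13$, the sign of $K$ wins. The generator outputs $E_s\setminus S_n$, where $s$ won the most recent mixed round.

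**Part 2.** Output $E_s\setminus S$, where $s$ is the sign of a language minimizing $|S\setminus L|$. For $L=K$, the quantity $|S_n\setminus L|$ is bounded. For every $L$ of the wrong sign, it is at least the number of cells meeting $S_n\cap K$, minus one. This tends to infinity.

**Part 3.** Suppose $G$ succeeds, and let $T_v=B_v\cup[f(v)]$. We claim that every language $L_V$ satisfies
$$G(T_v)\subseteq L_V\quad\text{for all but finitely many }v\in V.\tag{2}$$
Otherwise, choose exceptions $v_1<v_2<\cdots$ with $T_{v_j}\subseteq[f(v_{j+1})]$, and thread the sets $T_{v_j}$ for $L_V$. When a noisy string of the $j$-th part appears in round $n$, all of $B_{v_j}$ has appeared, so $n\ge v_j$. The noise count is then at most $f(v_j)\le f(n)$. Thus $G$ errs infinitely often on a stream with $f$-noise. This proves (2).

Let $X$ be the set of $v$ such that $G(T_v)\subseteq L_V$ for some $V\ni v$ of sign $+$. By (2), every set of sign $+$ has only finitely many elements outside $X$.

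Every set $V'$ of sign $-$ has only finitely many elements inside $X$. Indeed, a large $v\in V'\cap X$ would give $G(T_v)\subseteq L_V\cap L_{V'}=B_v\subseteq T_v$, which is impossible.

If $\{q_v:v\in X\}$ is dense in $\mathbb Q$, we can choose inside $X$ a set of sign $-$. Otherwise it misses an interval, and we can choose outside $X$ a set of sign $+$. Both cases are contradictions. ∎

## 5 Generation with Set-Based Density

From here on, $\mathcal L=\{L_1,L_2,\dots\}$ is countable.

### 5.1 Impossibility of Order-Free Density under Infinite Noise

A generator that is merely prepared for infinite noise already loses its density on clean, perfectly ordered data.

**Theorem 5.1.** For every noise budget $f$ there is a collection $\{\mathbb N,H_0,H_1\}$ with the following property. Suppose an order-free $G$ generates it in the limit on all $1$-bounded streams with $f$-noise. Then $\mu_{\rm low}(G([n]),\mathbb N)=0$ for all large $n$.

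*Proof.* Let $a_1=1$. Given $a_j$, put $b_j=(j+1)a_j$, and choose $a_{j+1}>b_j$ with $f(a_{j+1}-b_j)\ge b_j$. For $r\in\{0,1\}$, define
$$H_r=\mathbb N\setminus\bigcup_{j\equiv r\ (\mathrm{mod}\ 2)}(a_j,b_j].$$
Since $a_j/b_j\to0$, both languages have lower density $0$ in $\mathbb N$.

To build a stream for $H_r$, start from $1,2,3,\dots$. For each $j\equiv r$, move the strings of $(a_j,b_j]$ to the end of the segment $(a_j,a_{j+1}]$. The strings of $H_r$ all appear, in increasing order, so the stream is $1$-bounded. A moved string of $(a_j,b_j]$ appears after round $a_{j+1}-b_j$, when the noise count is at most $b_j$. So the stream has $f$-noise.

If $j\not\equiv r$ and $a_j\le n\le a_{j+1}$, this stream has $S_n=[n]$. Hence $G([n])\subseteq H_r$ for all large such $n$. Every $n$ is of this form for $r=0$ or for $r=1$. ∎

**Remark (Random Shuffles).** Running an arbitrary algorithm on a random permutation of $S_n$ gives a *random* order-free generator. Theorem 5.1 and part 3 of Theorem 4.2 extend to such generators when success is required almost surely on each fixed stream. The proof of Theorem 5.1 uses only two fixed streams. In (2) and in the definition of $X$, require the inclusion to hold with probability greater than $1/2$.

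### 5.2 Order-Free Density under Finite Noise

**Theorem 5.2.** For every countable $\mathcal L$ and $M\ge1$, some order-free generator generates in the limit with set-based lower density at least $1/M$ on all $M$-bounded streams with finite noise.

*Proof.* **The Algorithm.** We follow the priority template of [MVYZ25], computing the priorities from the set alone. Let $I(S,p)$ consist of the indices $i\le p$ such that
$$|S\setminus L_i|\le p\qquad\text{and}\qquad |S\cap L_i[Mt]|\ge t-p\quad\text{for all }t\in[|S|].$$
Call $p\ge0$ *admissible* if $\bigcap_{i\in I(S,p)}L_i$ has lower density at least $1/M$ in each $L_i$ with $i\in I(S,p)$. Output this intersection, with $S$ removed, for the largest admissible $p\le|S|$.

**Analysis.** Let $K=L_z$, and let $E$ be the set of all strings in the stream. By finite noise and $M$-boundedness, there is a $p$ with $z\in I(S_n,p)$ for all $n$.

If $i\in I(S_n,p)$ for infinitely many $n$, then $|E\setminus L_i|\le p$, and $|E\cap L_i[Mt]|\ge t-p$ for all $t$. In particular, $\mu_{\rm low}(E,L_i)\ge1/M$.

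For large $n$, every index in $I(S_n,p)$ is of this kind, because there are only $p$ candidates. The corresponding intersection then contains all but finitely many strings of $E$, so $p$ is admissible. The algorithm therefore selects a value at least $p$, whose index set contains $z$. Its output is a subset of $K$ of lower density at least $1/M$. ∎

### 5.3 Characterization of Sufficient Training Schedules

Fix times $0=t_0<t_1<\cdots$ independently of the collection. A generator is *staged* if its output in round $n$ depends only on $S_n$ and on the sets $S_{t_k}$ with $t_k\le n$.

**Theorem 5.3.** For $M\ge1$, the optimal set-based lower density of staged generators is $1/M$ if $\sup_{k\ge1} t_{k+1}/t_k<\infty$, and $0$ otherwise.

*Proof.* **Sufficiency.** Let $y$ be the stream obtained by sorting each stage $(t_k,t_{k+1}]$ of an $M$-curriculum $x$. Take $k$ large and $t_k<n\le t_{k+1}$. Put $e=|S_{t_{k+1}}\setminus K|$. The ratios are bounded, so $e=o(n)$, and $y$ has vanishing noise.

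Suppose $y_n\in K$, and let $n'=\min\{n+e,t_{k+1}\}$. We claim that some $x_i\in K$ with $t_k<i\le n'$ satisfies $x_i\ge y_n$. If $n'=t_{k+1}$, take $y_n$ itself. Otherwise there are at least $n-t_k$ valid strings $x_i$ in this range, and $y_n$ is the $(n-t_k)$-th smallest string of the stage. The claim follows, and it gives $y_n\in K[M(n+e)]$.

Thus $y$ is an $M'$-curriculum for every $M'>M$. Run the generator of Fact 3.1 with parameter $M'$ on the completed stages of $y$, and remove $S_n$ from its output. (If nothing remains, output $\mathbb N\setminus S_n$.) This attains $(1-\varepsilon)/M'$, which is arbitrarily close to the upper bound $1/M$.

**Necessity.** Choose $k_1<k_2<\cdots$ with $t_{k_j+1}\ge(j+1)^2t_{k_j}$. Let $J_j=(t_{k_j},(j+1)t_{k_j}]$ and $H=\mathbb N\setminus\bigcup_jJ_j$. Then $\mu_{\rm low}(H,\mathbb N)=0$.

In the stream $1,2,3,\dots$, move each $J_j$ to the end of its stage. While $J_j$ is listed, the noise rate for $H$ is at most $1/j$. So the result is a $1$-curriculum for $H$. In every round $t_k$, a staged generator has the same input as on $1,2,3,\dots$. A generator for $\{H,\mathbb N\}$ therefore outputs subsets of $H$ infinitely often on the latter stream. ∎

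## 6 Generation with Element-Based Density

**Theorem 6.1.** For every $M>1$, the optimal densities are those in the table of Informal Theorem 2.

The set-based row follows from Fact 3.1 and Theorem 5.1. The other rows follow from part 2 of Fact 3.1 and Propositions 6.3, 6.4, and 6.5 below. Throughout, let $\lambda=\min\{M,2\}$, so that $1/(\lambda M)=\max\{1/M^2,1/(2M)\}$.

### 6.1 Generation with Order

**Lemma 6.2.** Consider an $M$-bounded stream for $K$ and an infinite set $C$ with $C\setminus K$ finite. If $w_n$ is always the least unused string of $C$, then $\mu_{\rm low}(W,K)\ge\mu_{\rm low}(C,K)/\lambda$.

*Proof.* Call round $s$ a *steal* if $x_s\in C\setminus W_{s-1}$. Let $u_n$ count the steals up to round $n$. Every string of $C$ below $w_n$ has been output or stolen, so $w_n\in C[n+u_n]$.

Let $s$ be the last steal up to round $n$, if there is one. Then $w_1,\dots,w_{s-1}<x_s$. If $s$ exceeds a constant, we also have $x_s\in K$ and $S_s\cap K\subseteq K[Ms]$. The $s-1$ earlier outputs and the $u_s$ stolen strings are distinct, and all but $|C\setminus K|$ of them lie in $K[Ms]$. Hence
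$$u_n=u_s\le(M-1)n+O(1).$$
Also $u_n\le n$, so $w_n\in C[\lambda n+O(1)]$. Thus $W$ contains at least $k/\lambda-O(1)$ strings of $C[k]$. The lemma follows because $C\cap K[m]$ is an initial segment of $C$ with at most $|C\setminus K|$ strings removed. ∎

**Proposition 6.3.** For every countable $\mathcal L$, $M\ge1$, and $\varepsilon\in(0,1)$, some generator generates in the limit with element-based lower density at least $(1-\varepsilon)/(\lambda M)$ on all $M$-curricula.

*Proof.* Let $A_n$ be the outputs of the generator in Fact 3.1, and let $\rho=(1-\varepsilon)/M$. We replace any finite $A_n$ by $\mathbb N$. As in [MVYZ25, Section 6.2], we switch between these sets slowly. We also let consecutive sets overlap, so that no density is lost at a switch.

**The Algorithm.** We build cut points $0=a_1<a_2<\cdots$ and sets $D_0=\emptyset,D_1,D_2,\dots$ online. They define
$$C=\bigcup_{k\ge1}\ (D_{k-1}\cup D_k)\cap(a_k,a_{k+1}].$$
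Suppose that in round $n$ the last cut point chosen is $a_k$, so that $C\cap[a_k]$ is determined. If this set has no unused string, put $D_k=A_n$ and choose $a_{k+1}$ large enough that:

1. $D_k\cap(a_k,a_{k+1}]$ contains an unused string;
2. for every $i\le k$ and every $m\ge|L_i\cap[a_{k+1}]|$, we have $m\ge ka_k$ and $|D_k\cap L_i[m]|\ge(\mu_{\rm low}(D_k,L_i)-1/k)\,m$.

In either case, output the least unused string in the determined part of $C$.

**Analysis.** Each finite part of $C$ is eventually exhausted, so infinitely many sets $D_k$ are chosen, in distinct rounds. For large $k$, we thus have $D_k\subseteq K$ and $\mu_{\rm low}(D_k,K)\ge\rho$. In particular, $C\setminus K$ is finite, which gives generation in the limit.

Suppose the $m$-th string of $K$ lies in $(a_{k+1},a_{k+2}]$, with $k$ large. Since $C\supseteq D_k\cap(a_k,a_{k+2}]$, condition 2 gives
$$|C\cap K[m]|\ \ge\ (\rho-1/k)m-a_k\ \ge\ (\rho-2/k)m .$$
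Hence $\mu_{\rm low}(C,K)\ge\rho$. Strings added to $C$ later are larger than the current output, so $w_n$ is the least unused string of the final set $C$. Lemma 6.2 completes the proof. ∎

### 6.2 Generation without Order

One generator approaches both order-free optima, and it does not need to know $M$.

**Proposition 6.4.** For every countable $\mathcal L$ and $\varepsilon\in(0,1/2)$, some order-free generator generates in the limit under vanishing noise and satisfies, for every $M\ge1$ and on every $M$-curriculum,
$$\mu_{\rm low}(W,K)\ge\frac{1-\varepsilon}{2M}\qquad\text{and}\qquad\mu_{\rm up}(W,K)\ge\frac{1-2\varepsilon}{M}.$$

*Proof.* **The Algorithm.** We use the intersection rule of [MVYZ25, Appendix B] with much smaller thresholds. Fix an integer $Q\ge\varepsilon^{-2}$, and put $\theta_i=\varepsilon2^{-i}Q^{-2^{i+1}}$. Call $L_i$ *active* on $S$ if
$$|S\setminus L_i|+1\le\theta_i|S|.$$
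List the finitely many active languages by index, and take the longest prefix with infinite intersection. Let $G(S)$ be that intersection with $S$ removed. Output the least unused string of $G(S_n)$. We use the following property repeatedly:

(∗) If $y\notin S_n\cup W_{n-1}$ lies in every language active in round $n$, then $w_n\le y$.

**Proof of Generation in the Limit.** The target $K=L_z$ is eventually active. The languages active in round $n$ share at least $(1-\varepsilon)n$ strings of $S_n$. For large $n$, this exceeds the size of every finite intersection formed from $L_1,\dots,L_z$. The chosen prefix then includes $K$, so $G(S_n)\subseteq K$.

**Proof of Lower Density.** Call round $n\ge2$ *expected* if $x_n$ lies in every language active in round $n-1$. The language $L_i$ makes at most $\theta_it$ of the first $t$ rounds unexpected, as its activity just before the last such round shows. So at least $(1-\varepsilon)t-1$ of these rounds are expected.

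For a large expected $n\le t$, we have $x_n\in K[Mt]$. Either $x_n\in W$, or $w_{n-1}<x_n$ by (∗). Charge round $n$ to $x_n$ in the first case and to $w_{n-1}$ in the second. Each string is charged at most twice, so
$$|W\cap K[Mt]|\ge(1-\varepsilon)t/2-O(1).$$

**Proof of Upper Density.** Call $k$ *bad for $i$* if $L_i$ is active in some round of $(Q^{k-1},Q^k]$ and $|S_{Q^k}\setminus L_i|>\varepsilon2^{-i}Q^k$. Activity requires $\theta_iQ^k\ge1$, so such a $k$ is at least $2^{i+1}$. If $k<k'$ are both bad for $i$, then
$$\varepsilon2^{-i}Q^k<|S_{Q^k}\setminus L_i|\le\theta_iQ^{k'},$$
so $k'-k>2^{i+1}$. Hence at most $\sum_iN2^{-i-1}=N/2$ of the integers in $[N]$ are bad for some $i$.

Take an arbitrarily large $k$ that is bad for no $i$, and let $t=Q^k$. Let $Z$ consist of the strings of $S_t$ that lie in every language active at any time in $(t/Q,t]$. Then $Z\subseteq K$ and $|Z|\ge(1-\varepsilon)t$. There are two cases.

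- Some $x_s\in Z$ with $s>\varepsilon t$ is not in $W$. By (∗), $w_n<x_s$ whenever $t/Q<n<s$. As $t/Q<\varepsilon s$, this gives $|W\cap K[Ms]|\ge(1-\varepsilon)s-1$.
- Otherwise $W$ contains all but at most $\varepsilon t$ strings of $Z$, so $|W\cap K[Mt]|\ge(1-2\varepsilon)t$.

In both cases we obtain the claimed bound on arbitrarily long prefixes of $K$. ∎

### 6.3 Matching Lower Bounds

**Proposition 6.5.** Let $M>1$ and let $r\ge2$ be an integer. There is a finite collection containing $\mathbb N$ such that every generator that generates it in the limit on $M$-curricula satisfies, on some $M$-curriculum for $\mathbb N$,
$$\mu_{\rm low}(W,\mathbb N)\le\frac1{\lambda M}+\frac1{rM}.$$
If the generator is order-free, then on some $M$-curriculum for $\mathbb N$,
$$\mu_{\rm low}(W,\mathbb N)\le\frac1{2M}+\frac1{2r(M-1)}.$$

*Proof.* **The Collection.** Let $p_1=1$, and put $b_j=rp_j$, $c_j=\lfloor Mb_j\rfloor$, and $p_{j+1}=(j+1)c_j$. The collection consists of $\mathbb N$ and
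$$H_a=\mathbb N\setminus\bigcup_j(ap_j,c_j],\qquad a=1,\dots,r.$$

**The Stream.** Set $x_1=1$. Phase $j$ starts from $S_{p_j}=[p_j]$ and has three steps.

1. List $(p_j,b_j]$ in an order specified below, always with $x_n\le Mn$.
2. List $(c_j,p_{j+1}]$ in increasing order.
3. List $(b_j,c_j]$.

Steps 2 and 3 also satisfy $x_n\le Mn$, so the stream is $M$-bounded for every language. Noise for $H_r$ occurs only in step 3, when the noise rate is at most $c_j/(p_{j+1}-c_j)=1/j$. Thus the stream is an $M$-curriculum for both $\mathbb N$ and $H_r$. It follows that $W$ misses $(b_j,c_j]$ for large $j$, and
$$\mu_{\rm low}(W,\mathbb N)\le\liminf_j\frac{|W\cap[b_j]|}{Mb_j}.\tag{3}$$
It remains to specify step 1. Write $p=p_j$ and $b=b_j$.

**Arbitrary Generators.** In round $n$, reveal an unused string of $[\min\{Mn,b\}]$ if there is one. Otherwise reveal the least unrevealed string, which is at most $n$. Call the round a *stall* if the second case occurs while $Mn<b$.

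After the last stall, the adversary takes an unused string of $[b]$ in every round in which one exists. It moves first, so the generator obtains at most half of the remaining unused strings.

If there is no stall, this gives $|W\cap[b]|\le p+b/2$. If the last stall is in round $s$, then all of $[Ms]$ is used by that round, so
$$|W\cap[b]|\le s+\frac{b-Ms+1}{2}\le\max\Bigl\{\frac b2,\frac bM\Bigr\}+\frac12 .$$
The last inequality holds because the middle expression is linear in $s$ and $0\le s\le b/M$. In both cases $|W\cap[b]|\le b/\lambda+p$. With (3), this proves the first bound.

**Order-Free Generators.** Suppose $w_n\in G(S_n)$ as in Section 3. List the intervals $I_a=((a-1)p,ap]$ one after another, for $a=2,\dots,r$. If $a\le M(a-1)$, reveal unused strings of $I_a$ while any exist, and then the rest of $I_a$. Otherwise list $I_a$ in increasing order. Both rules keep $x_n\le Mn$, and the second applies to fewer than $1/(M-1)$ values of $a$.

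We claim that for each $a\in[r]$ and all large $j$,
$$G(S_n)\subseteq H_a\qquad\text{whenever }p_j\le n\le ap_j.\tag{4}$$
To see this, define a second stream $y$ with $y_1=1$. In each phase $j$, it copies $x$ during the rounds $(p_j,ap_j]$. It then lists $(c_j,p_{j+1}]$ in increasing order, and finally $(ap_j,c_j]$.

The copied strings satisfy $y_n\le Mn$. The string $c_j+i$ of the middle part appears in round $ap_j+i$ and lies in $H_a[ap_j+i]$. Noise for $H_a$ occurs only in the final part, at rate at most $1/j$. So $y$ is an $M$-curriculum for $H_a$. It has the same sets $S_n$ as $x$ in the rounds named in (4), which proves the claim.

Now take $j$ large. By (4) applied to $H_{a-1}$, no string of $I_a$ is output during the rounds $(p,(a-1)p]$. While $I_a$ is being listed under the first rule, the generator obtains at most $p/2$ of its strings. Afterwards it obtains none. Adding the outputs of the first $p$ rounds and the intervals listed under the second rule, we get
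$$|W\cap[b]|\le p+\frac{(r-1)p}{2}+\frac{p}{2(M-1)}=\frac b2+\frac{Mp}{2(M-1)} .$$
With (3), this proves the second bound. ∎

Letting $r\to\infty$ and $\varepsilon\to0$ completes the proof of Theorem 6.1.

## References

[BPZ26] Y. Bai, D. Panigrahi, I. Zhang. Language generation in the limit: Noise, loss, and feedback. SODA 2026.

[CLSWZ26] Z. Cai, S. Li, Y. Shen, K. Wang, P. Zhang. Dense language generation made simple: Deterministic, randomized, and multi-order algorithms. arXiv:2608.01320.

[KM24] J. Kleinberg, S. Mullainathan. Language generation in the limit. NeurIPS 2024.

[KMSV26] J. Kleinberg, A. Mehrotra, A. Saberi, G. Velegkas. On language generation in the limit with bounded memory. arXiv:2605.30324.

[KW25a] J. Kleinberg, F. Wei. Density measures for language generation. FOCS 2025.

[KW25b] J. Kleinberg, F. Wei. Language generation and identification from partial enumeration: Tight density bounds and topological characterizations. arXiv, 2025.

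[LHJG26] X. Li, A. Han, J. Jiang, J. Gao. Characterizing language generation in the limit: Finite witnesses and a separation-width hierarchy. arXiv:2609.10525.

[LRT25] J. Li, V. Raman, A. Tewari. Generation through the lens of learning theory. COLT 2025.

[LZ26] A. Li, I. Zhang. Characterizing the effect of noise in language generation in the limit. arXiv:2601.21237.

[MVYZ25] A. Mehrotra, G. Velegkas, X. Yu, F. Zhou. Language generation with infinite contamination. arXiv, November 2025.

[PWZ26] D. Panigrahi, F. Wei, I. Zhang. Language generation beyond adversarial examples. arXiv:2612.00881.

[RR25] A. Raman, V. Raman. Generation from noisy examples. ICML 2025.

[WC80] K. Wexler, P. Culicover. *Formal Principles of Language Acquisition.* MIT Press, 1980.

[WDN21] X. Wu, E. Dyer, B. Neyshabur. When do curricula work? ICLR 2021.
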